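# The Capacity of a Smooth Associative Memory is Its Squared Gaussian Width

Claude

*Autonomous unpublished manuscript*

## Abstract

An associative memory recalls a fact when it scores the correct target above every other target. The exact number of random facts that can be stored in this way was determined only recently, and only for linear maps with at most a rank constraint. We determine it for every smooth architecture. Given $N$ facts with isoperimetric keys and Gaussian targets, the best encoder in a class $\mathcal F$ recalls
$$\min\Big\{N,\ \frac{w(\mathcal F)^2}{2\log N}\Big\}+o(N)$$
of them, where $w$ is the Gaussian width. Below the threshold, some encoder recalls every fact. The class may be nonlinear, nonconvex or discrete. We require only $N^{1+o(1)}$ parameters and mild Lipschitz bounds.

The proof replaces the contrastive denominator by a quantity that depends on neither the labels nor the architecture. It yields exact capacities for binary, ternary, sparse, orthogonal and optimally compressed linear memories, and for ReLU networks with a random first layer. It also gives a sharp threshold for fully trained deep networks with bounded spectral norms.

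## 1 Introduction

Contrastive models, retrieval systems and language models share a decision rule: embed a query, then return the candidate with the largest inner product. A basic question is how many unrelated query–answer pairs a model can store under this rule. With random embeddings, this question has become a standard model of factual recall [2, 3].

For a $d\times d$ linear map, the answer is known. Barnfield et al. [5] proved that the threshold for storing $N$ Gaussian pairs is $d^2=2N\log N$. Giorlandino, Goldt and Maillard [6] and Lee, Iman and Ahn [7] treated linear maps of bounded rank. For nonlinear networks, the results we know of give only the order of magnitude, in some cases up to logarithmic factors [3, 4].

Binary classification suggests that each architecture will need its own theory. The capacity of a single neuron with real weights was found in 1965 [8], while the same question for $\pm1$ weights took more than fifty further years and different methods [9, 10]. We therefore ask:

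> ***Is there one formula for the storage capacity of a contrastive memory that holds across architectures?***

**Contributions.** We show that there is. Our starting point is an idea of Luthra, Yang and Galanti [1]: with many classes, the denominator of a contrastive loss hardly depends on the labels, whatever the encoder.

- **A label-agnostic bound on the hardest negative.** Thm. 1 shows that no encoder in the class can push the hardest negative appreciably below $\sqrt{2\log N}$ on a constant fraction of the keys. This remains true when most negatives are deleted adversarially.
- **Perfect recall without a construction.** Prop. 1 shows that if the Gaussian width is large enough, some encoder separates all positive scores from all negative scores. The proof never adds or perturbs weights, so it applies to arbitrary parameter sets.
- **The capacity formula.** Thm. 2 gives the sharp threshold for perfect recall and the optimal number of recalled facts beyond it. Sec. 4 evaluates the formula for several architectures.

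## 2 Related Work

**Contrastive losses with many classes.** Luthra et al. [1] prove that deleting same-class terms from the decoupled contrastive loss changes it by $O(1/\#\text{classes})$, for every encoder and every balanced labeling. They do not study storage capacity. We use their strategy rather than their inequality, which becomes vacuous at zero temperature.

**Capacity of associative memories.** Nichani, Lee and Bietti [3] showed that linear and two-layer memories store a number of facts proportional to their parameter count, up to polylogarithmic factors. Dugan et al. [4] gave explicit multilayer constructions with better parameter counts.

The closest results are [5, 6, 7]. The proof in [5] repairs a Hebbian matrix on reserved coordinates, and uses a dual certificate for the converse. In [6], the rank-constrained threshold is proved for a decoupled model and shown to be achievable in the original one. In [7], the optimal fraction of recalled facts under a rank constraint is determined at every load. The formulas of all three papers are instances of ours.

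**Origins of the tools.** Gaussian width governs many phase transitions for convex problems [11]. Here it governs one for arbitrary sets. Our assumptions follow the law of robustness of Bubeck and Sellke [12]. Showing that a large solution set survives one more constraint is a method from the theory of the binary perceptron [13, 14, 15]. We also use the stability of exponential weights under a change of one sample, which is familiar from differential privacy [16].

## 3 Theoretical Analysis

We first bound the negative scores from below, then show when all positives can be separated from all negatives, and finally combine the two statements.

**Setup.** A fact is a pair $(x_i,u_i)$, $i\in[N]$. The keys $x_i$ are i.i.d. points of a metric space $\mathcal X$. The targets $u_i\sim\mathcal N(0,I_d)$ are independent of each other and of the keys. An encoder $f:\mathcal X\to\mathbb R^d$ *recalls* fact $i$ if
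$$\langle u_i,f(x_i)\rangle>\langle u_j,f(x_i)\rangle\qquad\text{for all }j\ne i .$$
Let $R(\mathcal F)$ be the largest number of facts recalled by one $f\in\mathcal F$. Let $R^+(\mathcal F)\ge R(\mathcal F)$ be the same maximum when the scores are $\langle u_j,f(x_i)\rangle+b_j$ and $b\in\mathbb R^N$ is also optimized.

We center and scale the encoders so that $\mathbb Ef(x)=0$ and $\mathbb E\|f(x)\|^2=1$. Scaling does not affect recall, and a constant output shift is a special case of the biases $b_j$. Results that hold for both $R$ and $R^+$ therefore apply to uncentered networks with a trainable output bias.

Put $q(f,g)=\mathbb E\langle f(x),g(x)\rangle$, and let $(G_f)$ be the centered Gaussian process with covariance $q$. The *Gaussian width* of the class is
$$w(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}G_f .$$

All objects may depend on $N$, and "w.h.p." means with probability tending to one as $N\to\infty$. We assume the following throughout.

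- **(A1) Isoperimetric keys.** Every 1-Lipschitz $\psi:\mathcal X\to\mathbb R$ satisfies $\mathbb P(|\psi(x)-\mathbb E\psi(x)|>t)\le 2e^{-t^2/2}$ for all $t>0$.
- **(A2) Parameters.** $\mathcal F=\{f_\omega:\omega\in\Omega\}$ for an arbitrary nonempty $\Omega\subset[-1,1]^p$. For some $J\ge1$ and some $h$ with $\mathbb Eh(x)^2\le1$,
$$\|f_\omega(x)-f_{\omega'}(x)\|\le J\,h(x)\,\|\omega-\omega'\|_\infty .$$
- **(A3) Smoothness.** The quantity $\ell:=\log N+\frac{4p}{N}\log(JNd)$ is $N^{o(1)}$, and every $f\in\mathcal F$ is $\sigma$-Lipschitz with $\sigma=O(\ell^{-8})$.

Keys distributed as $\mathcal N(0,I_D)$ satisfy (A1). They have norm about $\sqrt D$, so a network that is $O(1)$-Lipschitz on unit-scale inputs has $\sigma=O(D^{-1/2})$. In our applications $\ell\asymp\log^2N$, and (A3) asks for much less than this.

We write $\theta=\sqrt{2\log N}$.

### 3.1 The Hardest Negative is Label-Agnostic

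At zero temperature, the decoupled contrastive loss of key $i$ becomes
$$\max_{j\ne i}\langle u_j,f(x_i)\rangle-\langle u_i,f(x_i)\rangle,$$
and the fact is recalled exactly when this is negative. For an encoder chosen before the targets, the first term is a maximum of about $N$ nearly standard Gaussians, so it is close to $\theta$. Deleting a constant fraction of the negatives would barely change it. A trained encoder could try to suppress the large negatives. The next theorem shows that it cannot.

**Theorem 1.** *Fix $\varepsilon\in(0,1)$. W.h.p., for every $f\in\mathcal F$ and every $A\subset[N]$ with $|A|\ge\varepsilon N$, all but at most $\varepsilon N$ indices $i$ satisfy*
$$\max_{j\in A}\langle u_j,f(x_i)\rangle\ge(1-\varepsilon)\theta .$$

The statement never refers to which target belongs to which key. As in [1], we may therefore split the facts into classes after seeing the encoder, and keep only the negatives from another class.

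### 3.2 Separating Positives from Negatives

By Thm. 1, a typical recalled fact needs a positive score of about $\theta$. The best total score on $K$ facts turns out to be about $\sqrt K\,w(\mathcal F)$. This suggests the condition $K\theta\le\sqrt K\,w(\mathcal F)$.

Sufficiency is the harder direction. A large total score could be spread unevenly, raising the positives could also raise the negatives, and a general class has no spare coordinates with which to repair mistakes. None of these effects moves the threshold.

**Proposition 1.** *Fix $\varepsilon\in(0,1/4)$, and suppose that $w(\mathcal F)\ge(1+6\varepsilon)\theta\sqrt N$. W.h.p. some $f\in\mathcal F$ is nonzero on all keys and satisfies*
$$\Big\langle u_i,\frac{f(x_i)}{\|f(x_i)\|}\Big\rangle>(1+\varepsilon)\theta\ge\Big\langle u_j,\frac{f(x_i)}{\|f(x_i)\|}\Big\rangle\qquad\text{for all }i\ne j .$$

The proof samples an encoder from a softmax of the total positive score. Given the sampled encoder, the targets have a strongly log-concave law. Under this law, almost all positive scores have nearly the same mean, and the negative scores of almost all targets are nearly centered. This produces exponentially many encoders with few errors. A leave-one-out argument then shows that some encoder has no errors.

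### 3.3 Characterizing the Capacity

**Theorem 2.** *Under (A1)–(A3), both $R(\mathcal F)$ and $R^+(\mathcal F)$ equal*
$$\min\Big\{N,\ \frac{w(\mathcal F)^2}{2\log N}\Big\}+o_{\mathbb P}(N).$$
*Moreover, if $\liminf \frac{w(\mathcal F)^2}{2N\log N}>1$, then $R(\mathcal F)=N$ w.h.p. If $\limsup \frac{w(\mathcal F)^2}{2N\log N}<1$, then $R^+(\mathcal F)<N$ w.h.p.*

Each fact carries $\log N$ nats, so a class stores $w(\mathcal F)^2/2$ nats. Depth, convexity and precision affect the capacity only through this number.

Some smoothness is necessary. Take $d=1$, Gaussian keys in $\mathbb R^D$, and the encoders $x\mapsto\langle a,x\rangle$ with $\|a\|=1$. Then $\sigma=1$ and $w^2\sim D$, yet $R\le 2$, because only the largest or smallest target can ever win.

## 4 Applications

In this section the keys are distributed as $\mathcal N(0,I_d)$. Proofs are in Appendix E.

**Constrained linear memories.** Call a nonzero matrix *non-degenerate* if $\|W\|_{\rm op}\le(\log N)^{-16}\|W\|_F$. This excludes only matrices of polylogarithmic stable rank. Let $\varphi$ and $Q$ be the standard normal density and upper tail.

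**Corollary 1.** *Let $d^2\asymp N\log N$. For the maps $x\mapsto Wx/\|W\|_F$, with $W\in\mathbb R^{d\times d}$ non-degenerate and constrained as below, Thm. 2 holds with $w^2=(\gamma+o(1))d^2$.*

| Constraint on $W$ | $\gamma$ |
|---|---|
| none (cf. [5]) | $1$ |
| entries in $\{-1,1\}$ | $2/\pi$ |
| entries in $\{-1,0,1\}$ | $\max_{t\ge0}2\varphi(t)^2/Q(t)\approx0.81$ |
| at most $sd^2$ nonzero entries | $s+2t\varphi(t)$, where $2Q(t)=s$ |
| orthogonal | $64/(9\pi^2)$ |
| positive semidefinite | $1/4$ |
| best fixed codebook of $2^{bd^2}$ matrices | $1-4^{-b}$ |

For example, binary weights store $d^2/(\pi\log N)$ facts to leading order. The last row is the optimum over all schemes that encode a non-degenerate matrix with $b$ bits per weight.

**Two-layer networks.** With a random first layer, the formula gives the exact constant.

**Corollary 2.** *Fix $c>0$. Let $d\le m\le d^{2-c}$ and $dm\asymp N\log N$, and let $B\in\mathbb R^{m\times d}$ have i.i.d. uniform unit rows. Let $\mathcal F$ consist of those centered and scaled networks $x\mapsto W\,\mathrm{ReLU}(Bx)$ that are $(\log N)^{-16}$-Lipschitz. W.h.p. over $B$, Thm. 2 holds with $w^2=(1+o(1))dm$. The threshold for perfect recall is thus $dm=2N\log N$.*

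**Deep networks.** When all layers are trained, the threshold remains sharp, and we can identify its order with no logarithmic loss.

**Corollary 3.** *Fix $L\ge2$ and $B\ge1$, and let $d^2\asymp N\log N$. Consider the depth-$L$ ReLU networks $g$ whose weight matrices are $d\times d$ with operator norm at most $B$, and for which $\mathbb E\|g-\mathbb Eg\|^2\ge d/4$. Thm. 2 holds for their centered and scaled versions, and*
$$\Big(\frac{64}{9\pi^2}-o(1)\Big)d^2\le w^2\le C_{L,B}\,d^2 .$$

## 5 Discussion, Limitations, and Future Work

Thm. 2 reduces the storage capacity of a smooth architecture to the expected maximum of a Gaussian process. The competition between targets, which couples all the constraints, contributes only the number $\sqrt{2\log N}$.

The result has several limitations. It is asymptotic, and we have not optimized the exponent in (A3). It concerns existence and gives no efficient training algorithm. The upper bounds in Cors. 1 and 2 cover only the smooth members of each class, whereas the converses in [5, 7] cover all matrices in their classes. Finally, for fully trained deep networks we evaluate the width only up to a constant factor. Finding that constant is now a question about a Gaussian process alone.

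## References

[1] A. Luthra, T. Yang, T. Galanti. Self-supervised contrastive learning is approximately supervised contrastive learning. arXiv:2506.04411, 2025.

[2] V. Cabannes, E. Dohmatob, A. Bietti. Scaling laws for associative memories. ICLR, 2024.

[3] E. Nichani, J. D. Lee, A. Bietti. Understanding factual recall in transformers via associative memories. ICLR, 2025.

[4] O. Dugan et al. Constructing efficient fact-storing MLPs for transformers. Preprint, 2025.

[5] N. Barnfield, J. Kim, E. Nichani, J. D. Lee, Y. M. Lu. Sharp capacity thresholds in linear associative memory: from top-1 retrieval to tail-average learning. arXiv:2605.05189, 2026.

[6] A. Giorlandino, S. Goldt, A. Maillard. Factual recall in linear associative memories: sharp asymptotics and mechanistic insights. arXiv:2605.10795, 2026.

[7] H. Lee, A. P. Iman, C. W. Ahn. Above the critical load: maximizing factual recall in a saturated linear associative memory. arXiv:2612.00075, 2026.

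[8] T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. IEEE Trans. Electron. Comput., 1965.

[9] J. Ding, N. Sun. Capacity lower bound for the Ising perceptron. STOC, 2019.

[10] B. Huang. Capacity threshold for the Ising perceptron. arXiv:2404.18902, 2024.

[11] D. Amelunxen, M. Lotz, M. B. McCoy, J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. Inf. Inference, 2014.

[12] S. Bubeck, M. Sellke. A universal law of robustness via isoperimetry. NeurIPS, 2021.

[13] M. Talagrand. Intersecting random half cubes. Random Struct. Algorithms, 1999.

[14] C. Xu. Sharp threshold for the Ising perceptron model. Ann. Probab., 2021.

[15] S. Nakajima, N. Sun. Sharp threshold sequence and universality for Ising perceptron models. SODA, 2023.

[16] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

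[17] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[18] S. Chatterjee. An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424, 2005.

[19] H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. J. Funct. Anal., 1976.

[20] C. E. Shannon. Coding theorems for a discrete source with a fidelity criterion. IRE Nat. Conv. Rec., 1959.

## A Preliminaries

Throughout, $N$ is sufficiently large, and the positive constants $c,C$ may depend on $\varepsilon$. We set
$$\eta=\ell^{-4},\qquad H=\ell^7 .$$
Recall that $\log N\le\ell=N^{o(1)}$, so $\theta\le\sqrt{2\ell}$. Write $z_f(x)=f(x)/\|f(x)\|$, with a fixed unit vector used when $f(x)=0$.

**Standard facts.** We use Gaussian concentration for Lipschitz functions and the following results; see [17] unless another source is given. Here $X,Y$ are centered Gaussian vectors in $\mathbb R^M$, and $\Delta^X_{ab}=\mathbb E(X_a-X_b)^2$.

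- *Slepian.* If the variances agree and $\mathbb EX_aX_b\le\mathbb EY_aY_b$ for all $a,b$, then $\mathbb P(\max X\le t)\le\mathbb P(\max Y\le t)$.
- *Sudakov–Fernique.* If $\Delta^X\le\Delta^Y$ entrywise, then $\mathbb E\max X\le\mathbb E\max Y$.
- *Chatterjee* [18]. If $|\Delta^X_{ab}-\Delta^Y_{ab}|\le\gamma$ for all $a,b$, then $|\mathbb E\max X-\mathbb E\max Y|\le\sqrt{\gamma\log M}$.
- *Sudakov.* If $\Delta^X_{ab}\ge\rho^2$ for all $a\ne b$, then $\mathbb E\max X\ge c\rho\sqrt{\log M}$.
- *Dudley.* If $\mathcal N(t)$ is the $L^2$ covering number of $\mathcal F$, then $\mathbb E\sup_{\|f-g\|_{L^2}\le\rho}(G_f-G_g)\le C\int_0^\rho\sqrt{\log\mathcal N(t)}\,dt$.
- *Brascamp–Lieb* [19]. Under a density proportional to $e^{-\|u\|^2/2+U(u)}$ with $U$ concave, $\operatorname{Var}\langle y,u\rangle\le\|y\|^2$.

**Two finite subclasses.** For $t\le1$, divide $[-1,1]^p$ into at most $(3J/t)^p$ cubes of side at most $t/J$. Encoders with parameters in the same cube differ by at most $t\,h(x)$ at every $x$.

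Let $\mathcal F_0$ contain one encoder from each cube that meets $\Omega$, for $t=1/(N^3d)$. By Markov's inequality, w.h.p. $h(x_i)\le N$ and $\|u_j\|\le N\sqrt d$ for all $i,j$. On this event, every $f\in\mathcal F$ has a representative $f_0\in\mathcal F_0$ with
$$|\langle u_j,f(x_i)-f_0(x_i)\rangle|\le1/N\qquad\text{for all }i,j.\tag{1}$$

Let $\mathcal F_1\subset\mathcal F$ be a maximal set with pairwise $L^2$ distances greater than $\ell^{-1/2}$. By (A1), a $\sigma$-Lipschitz real function has variance at most $4\sigma^2$. Summing over the output coordinates gives $d\ge1/(4\sigma^2)\ge\ell$. Both subclasses therefore have at most $e^{N\ell}$ elements. Dudley's bound with $\rho=\ell^{-1/2}$, and the separation, give
$$w(\mathcal F_1)\ge w(\mathcal F)-C\sqrt N,\qquad q(f,g)\le1-\frac1{2\ell}\quad\text{for distinct }f,g\in\mathcal F_1.\tag{2}$$

**Lemma 1.** *Fix $f,g\in\mathcal F$ and a unit vector $v$. With probability at least $1-e^{-H}$ over one key $x$,*
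$$\big|\|f(x)\|-1\big|\le\eta,\qquad|\langle z_f(x),z_g(x)\rangle-q(f,g)|\le\eta,\qquad|\langle z_f(x),v\rangle|\le\eta.\tag{3}$$

*Proof.* For $F\in\{f,g,f-g\}$, the function $\|F(x)\|$ is $2\sigma$-Lipschitz. Its variance is at most $16\sigma^2$, so its mean is within $4\sigma$ of $\|F\|_{L^2}$. The function $\langle f(x),v\rangle$ is centered and $\sigma$-Lipschitz.

Since $\sigma=o(\eta)$, (A1) shows that the three norms are within $\eta/100$ of their $L^2$ values, and that $|\langle f(x),v\rangle|\le\eta/100$, except with probability $8e^{-c\eta^2/\sigma^2}\le e^{-H}$. Polarization and division by the norms give (3). ∎

Given keys $x_1,\dots,x_n$, call $j$ *typical for $(f,g)$* if (3) holds at $x=x_j$ with $v=z_g(x_i)$, for every $i\ne j$.

**Lemma 2.** *Let $N\le n\le2N$ and $\mathcal F'\in\{\mathcal F_0,\mathcal F_1\}$. W.h.p., every pair $(f,g)\in\mathcal F'\times\mathcal F'$ has at most $N\ell^{-5}$ atypical indices.*

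*Proof.* Suppose some pair has more. For each atypical $j$, choose $\pi(j)\ne j$ such that (3) fails with $v=z_g(x_{\pi(j)})$. Color the indices red or blue uniformly at random. Each atypical $j$ is red with $\pi(j)$ blue with probability $1/4$. Hence there is a set $I$ of $t=\lceil N\ell^{-5}/4\rceil$ atypical indices with $\pi(I)\cap I=\emptyset$.

Now fix $f,g,I,\pi$ and condition on the keys outside $I$. The $t$ failures are then independent, and each has probability at most $e^{-H}$. A union bound gives
$$e^{2N\ell}\,(n^2e^{-H})^t\le e^{2N\ell-N\ell^2/8}\to0.\qquad∎$$

**Lemma 3.** *In the setting of Lemma 2, w.h.p. every $T\subset[n]$ satisfies*
$$\Big|\max_{f\in\mathcal F'}\sum_{i\in T}\langle u_i,z_f(x_i)\rangle-\sqrt{|T|}\,w(\mathcal F')\Big|\le4N .$$

*Proof.* Condition on keys satisfying Lemma 2. The sum is a Gaussian process in $f$, with squared increments $2\sum_{i\in T}(1-\langle z_f(x_i),z_g(x_i)\rangle)$. These differ from the squared increments of $\sqrt{|T|}\,G_f$ by at most $2(n\eta+2N\ell^{-5})\le8N\eta$. By Chatterjee's bound, the expected maxima differ by at most $\sqrt{8N\eta\cdot N\ell}\le N$.

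The maximum is $\sqrt{2N}$-Lipschitz in the targets. It therefore deviates from its mean by more than $3N$ with probability at most $2e^{-9N/4}$. There are at most $4^N$ sets $T$. ∎

**Lemma 4.** *Let $u$ have density proportional to $e^{-\|u\|^2/2+U(u)}$, where $U$ is smooth and concave with bounded gradient. Then $\mathbb Eu=\mathbb E\nabla U(u)$, and $\mathbb Ee^{\langle y,u-\mathbb Eu\rangle}\le e^{\|y\|^2/2}$ for all $y$.*

*Proof.* The gradient of the density integrates to zero, which gives the mean. The second derivative of $t\mapsto\log\mathbb Ee^{t\langle y,u\rangle}$ is the variance of $\langle y,u\rangle$ under a tilted density of the same form. By Brascamp–Lieb it is at most $\|y\|^2$. Integrate twice. ∎

**Softmax draws.** Let $u$ be a standard Gaussian vector and $v_1,\dots,v_M$ fixed vectors. A *softmax draw with parameter $\beta$* is an index $\hat a$ with
$$\mathbb P(\hat a=a\mid u)=\pi_a(u):=\frac{e^{\beta\langle u,v_a\rangle}}{\sum_be^{\beta\langle u,v_b\rangle}} .$$
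By a union bound over $a$, with probability at least $1-e^{-t}$,
$$\langle u,v_{\hat a}\rangle\ge\max_a\langle u,v_a\rangle-\frac{\log M+t}{\beta}.\tag{4}$$
The function $\log\pi_a$ is concave, with gradient $\beta(v_a-\sum_b\pi_bv_b)$. Lemma 4 thus applies to the law of $u$ given $\hat a=a$. Under this law, every unit linear functional of $u$ is 1-subgaussian about its mean, and
$$\mathbb E[u\mid\hat a=a]=\beta\big(v_a-\mathbb E_{b\sim\nu_a}v_b\big),\qquad\text{where }\nu_a(b)=\mathbb E[\pi_b(u)\mid\hat a=a].\tag{5}$$

## B Proof of Thm. 1

Put $\delta=\varepsilon/2$, and condition on keys satisfying Lemma 2 for $\mathcal F_0$. Fix $f\in\mathcal F_0$, a set $A$ with $|A|\ge\varepsilon N$, and a set $I$ of $\lceil\delta N\rceil$ indices that are typical for $(f,f)$.

For each $j$, the variables $\langle u_j,z_f(x_i)\rangle$, $i\in I$, are standard Gaussians with correlations at most $\eta$. Compare them with $\sqrt\eta\,\xi_0+\sqrt{1-\eta}\,\xi_i$, where the $\xi$'s are independent standard Gaussians. Slepian's inequality gives
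$$\begin{aligned}\mathbb P\Big(\max_{i\in I}\langle u_j,z_f(x_i)\rangle\le(1-\delta)\theta\Big)&\le\mathbb P\Big(\max_{i\in I}\xi_i\le(1-\tfrac\delta2)\theta\Big)+\mathbb P\Big(\sqrt\eta\,\xi_0\le-\tfrac{\delta\theta}4\Big)\\&\le e^{-N^{\delta/2}}+e^{-\delta^2\theta^2/(32\eta)}\le e^{-\ell^2}.\end{aligned}$$
These events are independent over $j\in A$. The probability that all of them occur for some $(f,A,I)$ is at most $e^{N\ell}4^Ne^{-\varepsilon N\ell^2}\to0$.

So w.h.p., for every $f\in\mathcal F_0$ and every $A$, all but $\delta N+N\ell^{-5}\le\varepsilon N$ indices $i$ are typical and satisfy
$$\max_{j\in A}\langle u_j,f(x_i)\rangle\ge(1-\eta)(1-\delta)\theta .$$
By (1), the bound $(1-\varepsilon)\theta$ follows for all $f\in\mathcal F$. ∎

## C Proof of Prop. 1

We work in $\mathcal F_1$ and set
$$\tau=(1+\varepsilon)\theta,\qquad k=\lceil2/\varepsilon\rceil,\qquad M=\lceil e^{\ell^3}\rceil,\qquad\Lambda=2\ell^3 .$$
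Within a given collection of facts, say that $f$ *satisfies target $j$* if
$$f(x_j)\ne0,\qquad\langle u_j,z_f(x_j)\rangle>\tau,\qquad\langle u_j,z_f(x_i)\rangle\le\tau\quad\text{for all }i\ne j .$$
This condition involves no target other than $u_j$, which is the benefit of replacing the denominator by a constant. Let $V(f)$ be the number of unsatisfied targets among our $N$ facts. We must find $f$ with $V(f)=0$.

The proof has four parts. The first finds many encoders with small $V$. The second shows that a large, well-spread list of encoders almost always contains one that satisfies a fresh target. The third controls the influence of a single key, and the fourth combines these facts.

### C.1 Many Encoders Satisfy Almost All Targets

**Lemma 5.** *W.h.p., at least $e^{2N}$ encoders $f\in\mathcal F_1$ have $V(f)\le3N\ell^{-4}$.*

*Proof.* Add independent auxiliary facts, so that there are $n=\lceil(1+\varepsilon)N\rceil$ in total. By (2), $w(\mathcal F_1)\ge(1+4\varepsilon)\theta\sqrt n$. Condition on keys satisfying Lemma 2.

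Let $u=(u_1,\dots,u_n)$ and $v_f=(z_f(x_1),\dots,z_f(x_n))$. Let $\hat f$ be a softmax draw with parameter $\ell$. By Lemma 3 and (4) with $t=N$, w.h.p.
$$\tfrac1n\langle u,v_{\hat f}\rangle\ge(1+4\varepsilon)\theta-6.\tag{6}$$

*Conditional means.* By (5), the mean of $u_j$ given $\hat f=f$ is
$$\bar u_j=\ell\big(z_f(x_j)-\mathbb E_{g\sim\nu_f}z_g(x_j)\big).$$
Define
$$a(f)=\ell\big(1-\mathbb E_{g\sim\nu_f}q(f,g)\big),\qquad e_j=\mathbf 1[j\text{ atypical for }(f,f)]+\nu_f\{g:j\text{ atypical for }(g,f)\}.$$
Lemma 2 gives $\sum_je_j\le2N\ell^{-5}$. By the definition of typicality, for all $i\ne j$,
$$|\langle\bar u_j,z_f(x_j)\rangle-a(f)|\le1+2\ell e_j,\qquad|\langle\bar u_j,z_f(x_i)\rangle|\le1+2\ell e_j.\tag{7}$$

Averaging the first bound over $j$ shows that the conditional mean of $\frac1n\langle u,v_f\rangle$ is within $2$ of $a(f)$. Since $\|v_f\|=\sqrt n$, this variable exceeds its conditional mean by more than $1$ with probability at most $e^{-n/2}$. With (6), we get $a(\hat f)\ge(1+3\varepsilon)\theta$ w.h.p.

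*Few errors.* Condition on $\hat f=f$, where $a(f)\ge(1+3\varepsilon)\theta$. At most $2N\ell^{-4}$ indices have $e_j>1/\ell$. For any other index, $f(x_j)\ne0$ and the bounds in (7) are at most $3$. Such a target is unsatisfied with conditional probability at most
$$e^{-(2\varepsilon\theta-3)^2/2}+n\,e^{-(\tau-3)^2/2}\le N^{-\varepsilon^2}.$$
By Markov's inequality and $\ell=N^{o(1)}$, w.h.p. $\hat f$ leaves at most $3N\ell^{-4}$ of the $n$ targets unsatisfied.

*Counting.* The set $\mathcal G=\{f\in\mathcal F_1:V(f)\le3N\ell^{-4}\}$ depends only on the original facts. We have shown that w.h.p. some member of $\mathcal G$ has $\langle u_j,z_f(x_j)\rangle>\theta$ for at least $\varepsilon N/2$ auxiliary indices $j$.

For a fixed $f$, this has probability at most $2^NN^{-\varepsilon N/2}$. The probability that it happens while $|\mathcal G|<e^{2N}$ is therefore at most $e^{2N}2^NN^{-\varepsilon N/2}\to0$. ∎

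### C.2 Satisfying One More Target

Call a list $f_1,\dots,f_M\in\mathcal F_1$ *regular* if its members are distinct and every $i\in[N]$ is typical for every pair $(f_a,f_b)$, including $a=b$. This property depends only on the list and the keys.

**Lemma 6.** *Fix the keys, an index $j$ and a regular list. With probability at least $1-N^{-3}$ over $u_j$, some member of the list satisfies target $j$.*

*Proof.* Write $u=u_j$ and $y_{a,i}=z_{f_a}(x_i)$. Regularity gives, for all $a,b$ and all $i\ne i'$,
$$|\langle y_{a,i},y_{b,i'}\rangle|\le\eta,\qquad|\langle y_{a,i},y_{b,i}\rangle-q(f_a,f_b)|\le\eta.\tag{8}$$
Put $s_j=1$, and $s_i=-1$ for $i\ne j$. For each $T\subset[N]$ with $j\in T$ and $|T|\le k$, define $v^T_a=\sum_{i\in T}s_iy_{a,i}$. Let $a_T$ be a softmax draw for these vectors with parameter $\beta=\ell^3$, and let $\pi^T_a$ be its probabilities. The draws are independent given $u$.

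**Step 1: $a_T$ meets the constraints indexed by $T$.** Let $X_i=s_i\langle u,y_{a_T,i}\rangle$ for $i\in T$. By (2) and (8), $\|v_a^T\|^2\le2k$, and for $a\ne b$,
$$\|v^T_a-v^T_b\|^2\ge\frac1\ell-2\eta-4k^2\eta\ge\frac1{2\ell}.$$
Sudakov's inequality gives $\mathbb E\max_a\langle u,v_a^T\rangle\ge c\ell$. By Gaussian concentration and (4) with $t=\ell^2$,
$$\sum_{i\in T}X_i=\langle u,v^T_{a_T}\rangle\ge\frac{c\ell}2-2,$$
except with probability $e^{-c'\ell^2}$.

Given $a_T=a$, (5) and (8) show that every $X_i$ has mean within $2k\beta\eta=o(1)$ of the same number, namely $\beta(1-\mathbb E_{b\sim\nu_a}q(f_a,f_b))$. Each $X_i$ is within $\ell^{3/4}$ of its conditional mean except with probability $2e^{-\ell^{3/2}/2}$. On these events,
$$\min_{i\in T}X_i\ge\frac{c\ell/2-2}{k}-2\ell^{3/4}-1>\tau .$$
There are at most $N^k$ sets $T$. So this holds for all of them, except with probability $N^{-\omega(1)}$.

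**Step 2: failure forces a chain of violations.** Suppose that Step 1 holds and that no member of the list satisfies target $j$. Start with $T_1=\{j\}$. The encoder indexed by $a_{T_t}$ meets all constraints in $T_t$, so some $i_t\notin T_t$ has
$$\langle u,y_{a_{T_t},i_t}\rangle>\tau.\tag{9}$$
Set $T_{t+1}=T_t\cup\{i_t\}$ and repeat. This produces distinct indices $i_1,\dots,i_k$, all different from $j$, that satisfy (9).

**Step 3: chains are unlikely.** Fix such a sequence of indices, and hence the sets $T_t$. Define $m_0=1$ and
$$m_t=\mathbb E\exp\Big(\tau\sum_{r\le t}\langle u,y_{a_{T_r},i_r}\rangle\Big).$$
Expanding over the values $a_1,\dots,a_t$ of the draws gives
$$m_t=\sum_{a_1,\dots,a_t}\mathbb E_u\big[e^{U(u)}e^{\tau\langle u,y_{a_t,i_t}\rangle}\big],\qquad U(u)=\sum_{r\le t}\log\pi^{T_r}_{a_r}(u)+\tau\sum_{r<t}\langle u,y_{a_r,i_r}\rangle .$$

The function $U$ is concave. Its gradient is a linear combination of vectors $y_{b,i}$ with $i\in T_t$, and the absolute values of the coefficients sum to at most $2\beta k^2+k\tau$. Since $i_t\notin T_t$, (8) gives $|\langle\nabla U,y_{a_t,i_t}\rangle|\le C/\ell$ everywhere. Lemma 4 now yields
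$$\mathbb E_u\big[e^{U(u)}e^{\tau\langle u,y_{a_t,i_t}\rangle}\big]\le e^{\tau^2/2+C\tau/\ell}\,\mathbb E_ue^{U(u)} .$$
Because $\sum_{a_t}\pi^{T_t}_{a_t}=1$, the terms $\mathbb E_ue^{U(u)}$ sum to $m_{t-1}$. As $\tau/\ell\to0$, we obtain $m_k\le2e^{k\tau^2/2}$.

By Markov's inequality, (9) holds for all $t\le k$ with probability at most $2e^{-k\tau^2/2}=2N^{-k(1+\varepsilon)^2}$. Summing over at most $N^k$ sequences gives at most $2N^{-2\varepsilon k}\le2N^{-4}$. ∎

### C.3 The Influence of One Key

Define a random probability measure on $\mathcal F_1$ by
$$\mu(f)=\frac{e^{-\Lambda V(f)}}Z,\qquad Z=\sum_{g\in\mathcal F_1}e^{-\Lambda V(g)} .$$
Let $V^{(i)},Z^{(i)},\mu^{(i)}$ be the same objects after fact $i$ is removed, with $\tau$ unchanged. They do not depend on $x_i$.

**Lemma 7.** *W.h.p., $\mu\le2e^{k\Lambda}\mu^{(i)}$ pointwise for every $i\in[N]$.*

*Proof.* Let $D_i(f)=\#\{j\ne i:\langle u_j,z_f(x_i)\rangle>\tau\}$. Then
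$$V^{(i)}\le V\le V^{(i)}+1+D_i .$$
If $\mu^{(i)}(D_i\ge k)\le1/2$, then $Z\ge\frac12e^{-k\Lambda}Z^{(i)}$, and the claim for $i$ follows. By Markov's inequality and a union bound, it suffices to prove $\mathbb E\,\mu^{(i)}(D_i\ge k)\le N^{-3}$.

Fix $A\subset[N]\setminus\{i\}$ with $|A|=k$. Put $v=k^{-1/2}\sum_{j\in A}u_j$, a standard Gaussian vector, and define
$$F(f,v)=\mathbb P_x\big(\langle v,z_f(x)\rangle>\sqrt k\,\tau\big).$$
Since $x_i$ is independent of $(\mu^{(i)},v)$,
$$p_A:=\mathbb E\,\mu^{(i)}\{f:\langle u_j,z_f(x_i)\rangle>\tau\text{ for all }j\in A\}\le\mathbb E\sum_f\mu^{(i)}(f)F(f,v).$$

Dropping the penalties of the targets in $A$ turns $\mu^{(i)}$ into a measure $\mu'$ that is independent of $v$ and satisfies $\mu^{(i)}\le e^{k\Lambda}\mu'$. With $r=\lceil\Lambda\rceil$, Jensen's inequality gives
$$p_A\le\Big(\mathbb E\sum_f\mu^{(i)}(f)F(f,v)^r\Big)^{1/r}\le e^k\max_f\big(\mathbb E_vF(f,v)^r\big)^{1/r}.$$

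For fixed $f$, the moment $\mathbb E_vF(f,v)^r$ is the probability that $r$ independent keys $x'_1,\dots,x'_r$ all have $\langle v,z_f(x'_s)\rangle>\sqrt k\,\tau$. By Lemma 1, except with probability $r^2e^{-H}$, we have $\|\sum_sz_f(x'_s)\|^2\le r(1+r\eta)$. Adding the $r$ inequalities and using the Gaussian tail bound,
$$\mathbb E_vF(f,v)^r\le\exp\Big(-\frac{rk\tau^2}{2(1+r\eta)}\Big)+r^2e^{-H}.$$
Here $r\eta\to0$ and $H/r\gg\log N$. Hence $p_A\le N^{-k(1+\varepsilon)^2+o(1)}$, and summing over $A$ gives at most $N^{-4+o(1)}$. ∎

### C.4 Satisfying All Targets

By Lemma 5, w.h.p. $Z\ge e^{2N-6N/\ell}\ge e^N$. Let $E$ be the event that this bound and the conclusion of Lemma 7 both hold.

Fix $j$. Let $\mu_j$ be obtained from $\mu$ by dropping the penalty of target $j$, while keeping all keys. This measure does not depend on $u_j$, and $\mu_j\le e^\Lambda\mu$. Let $\alpha_j$ be the $\mu_j$-mass of the encoders that satisfy target $j$. Then
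$$\mu(j\text{ unsatisfied})=\frac{e^{-\Lambda}(1-\alpha_j)}{\alpha_j+e^{-\Lambda}(1-\alpha_j)}\le\frac{e^{-\Lambda}}{\alpha_j}.\tag{10}$$

Given the facts, draw $f_1,\dots,f_M$ independently from $\mu_j$. We first show that this list is almost always regular.

- On $E$, every atom of $\mu_j$ is at most $e^{\Lambda-N}$. So $E$ and a repetition occur together with probability at most $M^2e^{\Lambda-N}$.
- On $E$, we have $\mu_j\le2e^{(k+1)\Lambda}\mu^{(i)}$, and $\mu^{(i)}$ does not depend on $x_i$. Apply Lemma 1 to $x_i$, conditionally on the other facts. The probability that $E$ holds and $i$ is atypical for $(f_a,f_b)$ is at most $4e^{2(k+1)\Lambda}Ne^{-H}$. Summing over $i,a,b$ gives $e^{O(\ell^3)-\ell^7}$.

Both bounds are $N^{-\omega(1)}$. The list and the keys are jointly independent of $u_j$, so Lemma 6 gives
$$\mathbb E\big[\mathbf 1_E(1-\alpha_j)^M\big]=\mathbb P(E\text{ holds and no }f_a\text{ satisfies target }j)\le2N^{-3}.$$
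If $\alpha_j<1/(2M)$, then $(1-\alpha_j)^M\ge1/2$. Hence $\mathbb P(E,\ \alpha_j<1/(2M))\le4N^{-3}$.

By a union bound, w.h.p. $\alpha_j\ge1/(2M)$ for every $j$. Then (10) gives
$$\mu(V>0)\le2NMe^{-\Lambda}<1 .$$
So some $f\in\mathcal F_1$ has $V(f)=0$. ∎

## D Proof of Thm. 2

Write $w=w(\mathcal F)$, and fix $\varepsilon\in(0,1/5)$.

**Upper bound.** Work on the events of Thm. 1, of (1), and of Lemmas 2 and 3 for $\mathcal F_0$. Suppose that $(f,b)$ recalls a set $S$ with $|S|\ge5\varepsilon N$. Let $A$ consist of the $\lceil\varepsilon N\rceil$ members of $S$ with the largest biases. For $i\in S\setminus A$ and $j\in A$ we have $b_j\ge b_i$, so
$$\langle u_i,f(x_i)\rangle>\max_{j\in A}\langle u_j,f(x_i)\rangle .$$

Let $f_0$ be the representative of $f$. Remove from $S\setminus A$ the exceptional indices of Thm. 1 and the indices that are atypical for $(f_0,f_0)$. The remaining set $T$ has $|T|\ge|S|-3\varepsilon N\ge\varepsilon N$. By (1) and typicality, each $i\in T$ satisfies $\langle u_i,z_{f_0}(x_i)\rangle\ge(1-\varepsilon)\theta-1$. Lemma 3 gives
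$$|T|\big((1-\varepsilon)\theta-1\big)\le\sqrt{|T|}\,w+4N .$$
Since $|T|\ge\varepsilon N$ and $\theta\to\infty$, it follows that $\sqrt{|T|}\,(1-2\varepsilon)\theta\le w$. Therefore, w.h.p.,
$$R^+(\mathcal F)\le\frac{w^2}{(1-2\varepsilon)^2\theta^2}+5\varepsilon N .$$

**Lower bound.** Let $K=\lfloor(1+6\varepsilon)^{-2}\min\{N,w^2/\theta^2\}\rfloor$. We show that w.h.p. $R(\mathcal F)\ge K-\varepsilon N$, so we may assume $K\ge\varepsilon N$.

Replacing $N$ by $K$ changes $\ell$ by a bounded factor, so Prop. 1 applies to the first $K$ facts. It gives an encoder $f$, depending only on those facts, that recalls all of them against the first $K$ targets. For $i\le K$ it satisfies
$$\langle u_i,z_f(x_i)\rangle>(1+\varepsilon)\sqrt{2\log K}\ge(1+\varepsilon/2)\theta .$$
The remaining targets are independent of $f$ and of the first $K$ facts. They spoil a given fact with probability at most $Ne^{-(1+\varepsilon/2)^2\theta^2/2}\le N^{-\varepsilon}$. By Markov's inequality, w.h.p. they spoil only $o(N)$ facts.

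Since $\varepsilon$ is arbitrary and $R\le R^+\le N$, the two bounds prove the formula. The formula implies the statement on impossibility, and the statement on perfect recall follows from Prop. 1. ∎

## E Proofs of the Corollaries

We begin with an observation that covers Cors. 1 and 2. Let $\Phi:\mathcal X\to\mathbb R^m$ be centered with identity covariance. Consider the encoders $W\Phi$, where $W$ ranges over a set $\mathcal W$ of $d\times m$ matrices with $\|W\|_F=1$. Then (A2) holds with $p=dm$, $J=m\sqrt d$ and $h=\|\Phi\|/\sqrt m$. Moreover,
$$w=\mathbb E\sup_{W\in\mathcal W}\langle\Gamma,W\rangle ,$$
where $\Gamma$ has i.i.d. standard Gaussian entries.

If $dm\asymp N\log N$, then $\ell\asymp\log^2N$, so a Lipschitz constant of $(\log N)^{-16}$ suffices for (A3). The supremum above is 1-Lipschitz in $\Gamma$, so it is enough to find its value in probability.

### Proof of Cor. 1

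Take $\Phi(x)=x$. For each constraint, we maximize $\langle\Gamma,W\rangle/\|W\|_F$ and check that an asymptotically optimal $W$ is non-degenerate.

*Entrywise constraints.* With no constraint, take $W=\Gamma$. With binary entries, take $W=\operatorname{sign}\Gamma$, which gives $\gamma=(\mathbb E|\xi|)^2=2/\pi$ for a standard Gaussian $\xi$.

Under sparsity, the optimum keeps the entries of largest magnitude. The law of large numbers gives $\gamma=\mathbb E\xi^2\mathbf 1[|\xi|>t]=s+2t\varphi(t)$.

With ternary entries and a given support size, the optimum keeps the signs of the largest entries. A support fraction $2Q(t)$ gives
$$\frac{(\mathbb E|\xi|\mathbf 1[|\xi|>t])^2}{2Q(t)}=\frac{2\varphi(t)^2}{Q(t)}.$$
By monotonicity of the partial sums, the convergence is uniform over fractions bounded away from zero. Smaller fractions are negligible by the sparse bound.

In each case, the optimum is approached by applying a fixed odd function to the entries of $\Gamma$. The resulting matrix has i.i.d. centered subgaussian entries. Its operator norm is $O(\sqrt d)$ [17] and its Frobenius norm is of order $d$, so it is non-degenerate.

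*Spectral constraints.* Orthogonal matrices are non-degenerate. Their optimum is the nuclear norm of $\Gamma$ divided by $\sqrt d$, which is $(\frac8{3\pi}+o(1))d$ by the quarter-circle law.

Over positive semidefinite matrices, the optimizer is the positive part of $(\Gamma+\Gamma^\top)/2$, and the optimum is its Frobenius norm. By the semicircle law, the square of this norm is $(\frac14+o(1))d^2$. The operator norm is $O(\sqrt d)$.

*Codebooks.* We use the classical random coding argument [20]. For fixed $t\in(0,1)$, a cap $\{\langle\cdot,W\rangle\ge t\}$ in the unit sphere of $\mathbb R^{d^2}$ has measure $(1-t^2)^{d^2/2+o(d^2)}$. By a union bound, no codebook of $2^{bd^2}$ matrices attains correlation $t$ with $\Gamma/\|\Gamma\|_F$ when $t^2>1-4^{-b}$, except with vanishing probability.

A uniformly random codebook attains any $t$ with $t^2<1-4^{-b}$ w.h.p. By rotation invariance, its best codeword is uniform on the sphere, and so is non-degenerate w.h.p. Replace all degenerate codewords by a fixed non-degenerate matrix. Averaging over the codebook then yields a fixed codebook with the stated width. ∎

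### Proof of Cor. 2

W.h.p., $\|B\|_{\rm op}\le C\sqrt{m/d}$ and distinct rows of $B$ have inner products at most $C\sqrt{\log d/d}$ in absolute value [17].

Let $c_r$ be the normalized Hermite coefficients of ReLU, and note that $c_6\ne0$. The covariance of $\mathrm{ReLU}(Bx)$ is
$$\Sigma=\sum_{r\ge1}c_r^2\,(BB^\top)^{\circ r},$$
where $\circ r$ denotes the entrywise power. Every term is positive semidefinite. The matrix $(BB^\top)^{\circ6}$ has unit diagonal and off-diagonal row sums at most $Cm(\log d/d)^3=o(1)$. Hence $\Sigma\succeq\frac12c_6^2I$.

The whitened features $\Phi(x)=\Sigma^{-1/2}(\mathrm{ReLU}(Bx)-\mathbb E\,\mathrm{ReLU}(Bx))$ are therefore $C\sqrt{m/d}$-Lipschitz. The class consists of the sufficiently smooth maps $W\Phi$ with $\|W\|_F=1$, so $w\le\sqrt{dm}$.

The unconstrained maximizer $W=\Gamma/\|\Gamma\|_F$ has operator norm $O(d^{-1/2})$ w.h.p. The corresponding encoder has Lipschitz constant $O(\sqrt m/d)=O(d^{-c/2})$, so it belongs to the class. Thus $w=(1+o(1))\sqrt{dm}$. ∎

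### Proof of Cor. 3

The scaled networks are $2B^L/\sqrt d$-Lipschitz. They satisfy (A2) with $p=Ld^2$, $J=\mathrm{poly}(d)$ and $h$ proportional to $1+\|x\|$. Hence $\ell\asymp\log^2N$, and Thm. 2 applies.

For the lower bound, take $W_1=\dots=W_{L-1}=I$ and let $W_L$ be orthogonal. The vector $\mathrm{ReLU}(x)$ has covariance $(\frac12-\frac1{2\pi})I\succeq\frac14I$. These networks therefore lie in the class, and they have the same width as the orthogonal matrices in Cor. 1.

For the upper bound, write $h_0=x$, $a_l=W_lh_{l-1}$, $h_l=\mathrm{ReLU}(a_l)$ and $\bar a_l=\mathbb Ea_l$. Then $g=a_L$, and
$$a_l=W_l(h_{l-1}-\mathbb Eh_{l-1})+\bar a_l .$$
Since $h_{l-1}$ is $B^{l-1}$-Lipschitz, its covariance is at most $4B^{2l-2}I$. For two networks, it follows that
$$\|a_l-a_l'\|_{L^2}\le2B^{l-1}\|W_l-W_l'\|_F+B\|a_{l-1}-a_{l-1}'\|_{L^2}+\|\bar a_l-\bar a_l'\|,$$
where the middle term is absent for $l=1$.

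Let $\zeta=(W_l,\bar a_l)_{l\le L}$. This vector has $O(d^2)$ coordinates and Euclidean norm $O(\sqrt d)$. Iterating the last inequality, and then centering and scaling, gives
$$\|f-f'\|_{L^2}\le Cd^{-1/2}\|\zeta-\zeta'\| .$$
By Sudakov–Fernique, for a standard Gaussian vector $\xi$,
$$w\le Cd^{-1/2}\,\mathbb E\sup_\zeta\langle\xi,\zeta\rangle=O(d).\qquad∎$$
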